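\documentclass[10pt]{amsart}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbf R}
\def\bx{\mathbf x}
\def\bB{\mathbf B}
\def\bb{\mathbf b}
\def\bc{\mathbf c}
\def\be{\mathbf e}
\def\id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\tO{\widetilde O}

\title[Long descent paths]{Long descent paths in linear programming that survive every small perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pedregal associated with a mathematical program a discontinuous vector field whose integral curves slide along the constraints. For every large $N$ we construct a linear program with $N$ variables, $2N$ inequalities and data in $[-1,1]$ such that, after any change of at most $N^{-C}$ in each entry, the integral curve from the origin has at least $N^{c\log N/\log\log N}$ corners. The same idea gives a second program on which the simplex method with Dantzig's rule, started at a prescribed basis, makes that many pivots for every such perturbation. Hence neither method has polynomial smoothed complexity, even when the start is fixed before the noise is drawn.
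\end{abstract}

\maketitle

\section{Introduction}
Consider the linear program
\begin{equation}\label{lp}
\hbox{Minimize in }\bx\in\R^N:\quad \bc\cdot\bx\quad\hbox{subject to}\quad \bB\bx\le\bb .
\end{equation}
Pedregal \cite{Ped} proposed solving it by following the discontinuous field
\begin{equation}\label{field}
\Psi(\bx)=\begin{cases}-\sum_{i\in\mathcal I(\bx)}\bB_i,&G(\bx)>0,\\ -\bc,&G(\bx)\le0,\end{cases}
\end{equation}
where $G(\bx)=\max_i(\bB_i\bx-b_i)$ and $\mathcal I(\bx)$ is the set of maximizing indices. Integral curves are understood in the sense of Filippov \cite{Fil}. A curve that starts inside the feasible set moves along $-\bc$ until it meets a constraint, and then slides. It traces the steepest descent path, the polygonal line followed by the gravitational method of Chang and Murty \cite{CM}. Each corner is a change of sliding mode, and costs one step of an exact integration. Pedregal asks what this dynamics looks like for linear programs, and whether following it is a good numerical method.

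There can be exponentially many corners \cite{MPZ}, just as the simplex method can make exponentially many pivots \cite{KM}. Since the work of Spielman and Teng \cite{ST}, the usual response has been that such examples depend on exponentially precise data, so that a little noise should remove them. We ask whether this is so.
\begin{quotation}
Can the path from a prescribed starting point be superpolynomially long for all data in a ball of inverse-polynomial radius?
\end{quotation}

There is a good reason to expect a negative answer. Most steps of a long path make superpolynomially small progress, and a perturbation overwrites every such small quantity in the data. The path would have to produce these quantities by itself, out of inaccurate ingredients. The following observation shows how this can begin.

\begin{lemma}\label{greedy}
Let $\gamma=0.99$ and $r_0\le40$. Suppose that, for each $i\ge1$, either $r_i\le r_{i-1}-\gamma^i/2$ or $r_i\le2\gamma^i$. Then $r_i\le40\gamma^i$ for all $i$.
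\end{lemma}
\begin{proof}
Use induction and $40/\gamma-1/2<40$.
\end{proof}

In words: try weights of size roughly $\gamma^i$, and subtract those that fit. An unknown quantity is reduced by a polynomial factor with logarithmically many crude weights. We make a group of constraints perform such a correction on a smaller system, which then runs many times at a finer scale. That system corrects a still smaller one, and so on. Each level multiplies the size by a power of $\log N$, and the length of the path by a power of $N$.

In the following statements $c_0$ and $C_0$ are positive absolute constants, $N$ is any sufficiently large integer, and
$$
\Phi(N)=N^{c_0\log N/\log\log N}.
$$
A \emph{small perturbation} of \eqref{lp} changes each entry of $\bB,\bb,\bc$, including the zero entries, by an arbitrary amount of modulus at most $N^{-C_0}$.

\begin{theorem}\label{flow}
There is a program \eqref{lp} with $N$ variables, $2N$ constraints and entries in $[-1,1]$, whose feasible set is a parallelepiped, with the following property. After any small perturbation, every integral curve of \eqref{field} starting within distance $N^{-C_0}$ of the origin has at least $\Phi(N)$ corners.
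\end{theorem}

The idea also applies to motion along edges. At a basis $I$ write $\bc+\sum_{i\in I}y_i\bB_i=0$. Dantzig's rule releases the constraint with the most negative $y_i$, and Bland's rule the first constraint with $y_i<0$.

\begin{theorem}\label{simplex}
There is a program \eqref{lp} with at most $N$ variables, at most $2N$ constraints and entries in $[-1,1]$, together with a basis $I_0$, with the following property. After any small perturbation $I_0$ is feasible, and the simplex method started at $I_0$ makes at least $\Phi(N)$ pivots under Dantzig's rule and under Bland's rule, however ties are broken.
\end{theorem}

Independent Gaussian noise of standard deviation $\sigma=N^{-C_0-1}$ is a small perturbation with probability tending to one. So the expected number of corners, or of pivots, is not bounded by any polynomial in the size of the program and $1/\sigma$. For the field \eqref{field}, the noise may even be a fixed fraction of the length of a row.

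\begin{theorem}\label{gauss}
Let $0<\sigma\le1/(2\sqrt N)$. There is a program \eqref{lp} with $N$ variables, at most $3N$ constraints and $|\bB_i|,|b_i|,|\bc|\le1$ with the following property. After independent $\mathcal N(0,\sigma^2)$ variables are added to all entries, the integral curve from the origin has at least $\Phi(N)$ corners with probability $1-o(1)$.
\end{theorem}

Spielman and Teng proved a polynomial smoothed bound for the shadow vertex rule, and asked about other pivot rules. Their bound has since been much improved; see \cite{DH}, \cite{HLZ}, \cite{BH}. The smoothed lower bounds in \cite{HLZ} and \cite{BH} are polynomial. Exponential behaviour of Bland's rule is known to survive perturbations that preserve zeros or act multiplicatively \cite[Section 1.2]{BBHK}. Outside linear programming, Michel and Scott \cite{MS} proved a superpolynomial smoothed lower bound for a local search method for Max-Cut. We know of no earlier superpolynomial bound for the methods considered here in which all entries are perturbed and the start is prescribed.

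Several ingredients are borrowed. Trimming an offset by successive trials, and extracting digits by folding, are standard ideas of analog-to-digital conversion; for folding with positive parts see \cite{Tel}. The counter in Section 6 is that of Klee and Minty. Gaining a polynomial factor in precision at each of many levels recalls the differencing method of Karmarkar and Karp \cite{KK}.

Section 2 rewrites the dynamics in terms of slacks. Section 3 shows that additional constraints can act as a time-dependent force. Section 4 contains the inductive step, and Section 5 proves Theorems \ref{flow} and \ref{gauss}. Section 6, which can be read independently, proves Theorem \ref{simplex}.

Three questions are left open:
\begin{enumerate}
\item whether there is a quasi-polynomial smoothed upper bound from a prescribed start;
\item what happens from a prescribed start for centred Gaussian data;
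\item whether Theorem \ref{simplex} holds for the steepest edge rule. Our proof for Dantzig's rule uses a scaling of the rows by polynomial factors.
\end{enumerate}

\section{The dynamics of the slacks}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\be$ for a vector of ones.

Where $G>0$, the Filippov extension of \eqref{field} is contained in the convex hull of the vectors $-\bB_i$, $i\in\mathcal I(\bx)$. Where $G=0$, one adds $-\bc$ to these vectors.

\begin{lemma}\label{filippov}
Suppose $\bb>0$. An integral curve of \eqref{field} with a feasible starting point is a reparametrization of the whole solution of
\begin{equation}\label{proj}
\bx'=-\bc-\bB^T\mu,\qquad s:=\bb-\bB\bx\ge0,\quad\mu\ge0,\quad s\cdot\mu=0 .
\end{equation}
\end{lemma}
\begin{proof}
For almost every $t$ we have $\bB_i\bx'=\frac d{dt}G(\bx)$ for all $i\in\mathcal I(\bx)$. Where $G>0$ this derivative equals $-|\bx'|^2$, so the curve stays feasible. Hence $\bx'=-\alpha\bc-\bB^T\nu$, where $\alpha,\nu\ge0$, $\alpha+\sum\nu_i=1$, $\nu\cdot s=0$ and $\nu\cdot\bB\bx'=0$. The last identity gives $|\bB^T\nu|\le\alpha|\bc|$ and $|\bx'|\le\alpha|\bc|$. Thus $\nu\cdot\bb=\bB^T\nu\cdot\bx\le\alpha|\bc||\bx|$, and $\alpha\ge(1+|\bc||\bx|/\min b_i)^{-1}$. The new time $\int\alpha\,dt$ therefore runs to infinity, and $\mu=\nu/\alpha$ gives \eqref{proj}.
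\end{proof}

The solution of \eqref{proj} is the steepest descent path. It is piecewise affine \cite{CM}, and its speed is at most $|\bc|$. Its slacks satisfy $s'=\bB\bc+\bB\bB^T\mu$. We study, more generally,
\begin{equation}\label{S}
s'=f(t)+Q\mu,\qquad s\ge0,\quad\mu\ge0,\quad s\cdot\mu=0,
\end{equation}
with $f$ bounded and measurable, $Q$ symmetric and $\|Q-\id\|\le1/2$. This is a maximal monotone evolution for the norm $|s|_*^2=s\cdot Q^{-1}s$, so it has a unique solution from each $s(0)\ge0$ \cite{Bre}. We call $f$ the \emph{force} and $\int\mu$ the \emph{impulse}. Any subset of the coordinates solves a system of the same form, with the remaining multipliers counted as part of the force.

\begin{lemma}\label{basic}
Solutions of \eqref{S} have the following properties.
\begin{enumerate}
\item[(a)] Almost everywhere, $|\mu|\le2|f|$, and $\mu=0$ if $f\ge0$.
\item[(b)] For two solutions with the same $Q$, $\ |s-\tilde s|(t)\le2|s-\tilde s|(0)+2\int_0^t|f-\tilde f|$.
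\item[(c)] If $f=-F(t)Q\be+r(t)$ with $F\ge F_0>0$ and $|r|\le F_0/4$, then $s(t)=0$ for $t\ge4|s(0)|/F_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $s_i'=0$ almost everywhere on $\{s_i=0\}$, we have $\mu\cdot Q\mu=-\mu\cdot f$. This gives (a). From $(s-\tilde s)\cdot(\mu-\tilde\mu)\le0$ we get $\frac d{dt}|s-\tilde s|_*\le|f-\tilde f|_*$, and (b) follows because $\frac23|s|^2\le|s|_*^2\le2|s|^2$. In (c),
$$
\tfrac12\tfrac d{dt}|s|_*^2=-F\be\cdot s+s\cdot Q^{-1}r\le-\tfrac12F_0|s|,
$$
so $|s|_*$ decreases at rate at least $F_0/\sqrt8$ while it is positive.
\end{proof}

In Sections 2 to 5 we use a large integer $K$, an absolute constant $p$, and
$$
\eps=K^{-10},\qquad\omega=K^p,\qquad\tau=\omega^{-7},\qquad\Omega=1/(\eps\tau).
$$
All systems of the form \eqref{S} will have at most $K$ coordinates. The symbol $\tO(x)$ denotes a quantity bounded by $K^Cx$, where $C$ is absolute and does not depend on $p$. We fix $p$ much larger than the finitely many such exponents that occur, and then take $K$ large.

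\begin{definition}\label{system}
A triple $(Q,q,s^0)$, with $Q$ symmetric, $\|Q-\id\|\le0.3$, $|q|_\infty\le8\Omega$ and $2K\le s^0_i\le8\Omega$, is a \emph{$(\sigma,T)$-system} if the following holds. Whenever $\tilde Q$ is symmetric and
\begin{equation}\label{tol}
\|\tilde Q-Q\|\le\sigma,\qquad|\tilde q-q|_\infty\le1,\qquad|\tilde s^0-s^0|_\infty\le K,
\end{equation}
the solution of \eqref{S} with matrix $\tilde Q$, constant force $\tilde q$ and initial value $\tilde s^0$ changes its velocity at least $T$ times in $(0,1)$.
\end{definition}

\section{Forces produced by constraints}
Let $Z$ be a set of coordinates with a symmetric matrix $Q_Z$, $\|Q_Z-\id\|\le1/3$. A \emph{pulse} is a vector $f_\nu\in\R^Z$ together with an interval $J_\nu=[t_\nu,t_\nu^*]\subset[1/4,3/4]$ such that
$$
|J_\nu|\ge\tau,\qquad|f_\nu||J_\nu|\le K^4 .
$$
We call $|J_\nu|f_\nu$ its \emph{displacement}. Note that $|f_\nu|/\Omega\le K^{-6}$.

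For each pulse add two \emph{timer} coordinates $\nu,\nu^*$, and assume that the total size is at most $K$. Extend $Q_Z$ to a symmetric matrix $\hat Q$ as follows. The new diagonal entries are $1$, the entry $(\nu,\nu^*)$ is $1/4$, column $\nu$ restricted to $Z$ is $f_\nu/\Omega$, and the other new entries vanish. Put $\hat q=0$ and $\hat s^0=2K\be$ on $Z$, and
$$
\hat q_\nu=-\Omega,\quad\hat q_{\nu^*}=-8\Omega,\qquad
\hat s^0_\nu=\Omega t_\nu,\quad\hat s^0_{\nu^*}=8\Omega t_\nu+\tfrac{31}4\Omega|J_\nu| .
$$

\begin{lemma}\label{pulse}
Perturb $(\hat Q,\hat q,\hat s^0)$ as in \eqref{tol}, with $\sigma\le\omega^{-8}$, and let $\xi=\tilde q_Z$, so that $|\xi|_\infty\le1$. On $[0,1]$,
\begin{equation}\label{Z}
s_Z'=\xi+\sum_\nu m_\nu(t)f_\nu+Q_Z\mu_Z+\tO(\omega^{-1}),\qquad m_\nu=\mu_\nu/\Omega .
\end{equation}
The slack $s_\nu$ vanishes exactly on an interval whose endpoints are within $\tau/K$ of those of $J_\nu$, and $s_{\nu^*}$ vanishes exactly from the end of this interval on. Outside the interval $m_\nu=0$, and inside it
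\begin{equation}\label{amp}
m_\nu=1+O(1/\Omega)-f_\nu\cdot\mu_Z/\Omega^2=1+O(K^{-5}).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{basic}(a), $|\mu|\le K\Omega$. Hence $(\tilde Q-\hat Q)\mu=\tO(\omega^{-1})$, which gives \eqref{Z}. Likewise
$$
s_\nu'=-\Omega+\mu_\nu+\tfrac14\mu_{\nu^*}+f_\nu\cdot\mu_Z/\Omega+O(1),\qquad
s_{\nu^*}'=-8\Omega+\tfrac14\mu_\nu+\mu_{\nu^*}+O(1).
$$
The terms $f_\nu\cdot\mu_Z/\Omega$ and $O(1)$ are pointwise $O(K^{-5}\Omega)$. Let $\bar t\le1$ be maximal with $\int_0^{\bar t}|\mu_Z|\le K^7$. On $[0,\bar t]$ these terms have $L^1$ norm $O(K)$, and the pair behaves as follows.

First $s_\nu$ reaches zero, at time $t_\nu+O(K/\Omega)$. At that time $s_{\nu^*}>0$, because $\Omega|J_\nu|\ge K^{10}$. Then $s_\nu$ stays at zero, with \eqref{amp}, until $s_{\nu^*}$ reaches zero at time $t_\nu^*+O(K/\Omega)$. From then on $s_{\nu^*}=0$, $\mu_{\nu^*}=(8+o(1))\Omega$ and $s_\nu'=(1+o(1))\Omega$. Here $K/\Omega=K^{-9}\tau$.

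Now \eqref{Z} and Lemma \ref{basic}(a) give $\int_0^{\bar t}|\mu_Z|=O(K^5)$. So $\bar t=1$.
\end{proof}

A pulse thus leaves no force behind, however inaccurate its amplitude. Up to $\tO(\omega^{-1})$, the offset $\xi$ is the same at all times.

\section{The self-correcting step}
\begin{proposition}\label{step}
Let $(Q,q,s^0)$ be a $(\sigma,T)$-system of size $n$, with $\omega^{-9}\le\sigma\le\omega^{-8}$, $n\log^3K\le K$ and $\|Q-\id\|\le0.29$. There is a $(\sigma/2,nT)$-system of size between $n$ and $n\log^3K$ whose matrix satisfies
$$
\|\hat Q-\id\|\le\max(\|Q-\id\|,1/4)+1/K .
$$
\end{proposition}

We want to run the given system repeatedly with the weaker force $\eps q$. For this its offsets must be reduced from $1$ to less than $\eps$. The new system computes their binary digits and cancels them.

\begin{proof}
\emph{The matrix.} Let $X=\{1,\dots,n\}$ be the given coordinates, and let $d$ be least with $2^{-d}\le\eps/10$. For $j\in X$ and $1\le i\le d$ introduce a \emph{trimmer} $(j,i)$ and \emph{registers} $(j,i,k,\pm)$, $1\le k\le i+1$. We call $k$ the layer of the register. Let $Y$ be the set of trimmers and registers, and $Z=X\cup Y$. The symmetric matrix $Q_Z$ has the following nonzero entries.
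\begin{itemize}
\item Its block on $X$ is $Q_X=Q+(\eps/\Omega)^2qq^T$.
\item Its block $Q_Y$ on $Y$ has unit diagonal. For fixed $j,i$, both registers of layer $k\le i$ are coupled to $(j,i,k+1,\pm)$ by $\pm1/16$, and both registers of layer $i+1$ are coupled to the trimmer by $-1/16$.
\item On $X$, the row of $(j,i,1,\pm)$ is $\mp\omega^{-1}$ times row $j$ of $Q_X$.
\item The trimmer $(j,i)$ is coupled to $j$ by $-4\cdot2^{-i}\omega^{-5}$.
\end{itemize}
Then $\|Q_X-Q\|\le64K\eps^2$, $\|Q_Y-\id\|\le1/4$, and the off-diagonal block is $\tO(\omega^{-1})$.

We apply Section 3 to a list of pulses arranged in $2n$ cycles. Cycle $\ell$ begins at time $1/4+(\ell-1)/(4n)$, lasts less than $2K^{-2}$, and has $O(d)$ pulses. The total size is $O(nd^2)\le n\log^3K$. The block coupling the timers to $Z$ has norm at most $K^{-5}$, so $\hat Q$ satisfies the stated bound.

Fix a perturbation as in \eqref{tol}, with $\sigma/2$ in place of $\sigma$. In cycle $\ell$ put
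$$
\delta_\ell=\frac{\ell\,2^{-d}}{2n},\qquad y_j=\frac{1+\xi_j}4+\delta_\ell\in[0,1).
$$
Call the cycle \emph{good} if every $y_j$ is at distance at least $2^{-d}/(4n)$ from $2^{-d}\mathbf Z$. Each $j$ spoils at most one cycle, so at least $n$ cycles are good. It suffices to find $T$ changes of velocity in each good cycle.

\emph{Short pulses.} The pulses in steps 1 to 3 have length $\omega^{-2}$, and each is followed by a pause of that length. To \emph{lift} a set of coordinates is to give them the displacement $\be$. To \emph{press} $X$ or $Y$ is to give it the displacement $-KQ_X\be$ or $-KQ_Y\be$.

Over a sequence of $O(d)$ short pulses, the force in \eqref{Z} differs from $\sum\mathbf 1_{J_\nu}f_\nu$ by $\tO(\omega^{-2})$ in $L^1$. By Lemma \ref{basic}(b) we may compute with this ideal force, at the cost of an error $\tO(\omega^{-2})$ in $s_Z$.

\emph{1. Measuring the offset.} Give $Z$ the displacement $-K^3Q_Z\be$. If $|s_Z|\le K^2$ beforehand, Lemma \ref{basic}(c) shows that this brings $s_Z$ to zero. The bound holds in the first cycle by Lemma \ref{basic}(b). It holds in later cycles, whether or not the preceding one was good, because the other pulses of a cycle have total displacement $O(K^{3/2})$.

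Lift $Z$, and wait for a time $w=K^{-2}$. No coordinate of $Z$ reaches zero while we wait, so afterwards
$$
s_Z=\be+w\xi+\tO(\omega^{-1}).
$$

\emph{2. Reading it.} Press $Y$ and lift it. Then $s_Y=\be$, and $s_X$ has moved by $\tO(\omega^{-1})$. Now press $X$ and lift it. Meanwhile $s_Y$ moves by only $\tO(\omega^{-1})$, so $\mu_Y=0$. Since the press brings $s_X$ to zero, its impulse $\Lambda$ satisfies
$$
Q_X\Lambda=KQ_X\be-\be-w\xi+\tO(\omega^{-1}).
$$
For fixed $j,i$ define
$$
u_0=y_j+2^{-i-1},\qquad u_k=|u_{k-1}-2^{1-k}|,\qquad\alpha_k=4w\,\omega^{-1}16^{1-k}.
$$
Up to $\tO(\omega^{-2})$, the register $(j,i,1,\pm)$ now has slack $D\pm\alpha_1u_0$, where $D=1+o(1)$ depends on the register and the cycle but not on the perturbation. Up to the same error, all other coordinates of $Z$ have slack $1$. By Lemma \ref{basic}(b) we may disregard these errors in the next step.

\emph{3. Computing the digits.} For $k=1,\dots,d+1$ treat all registers of layer $k$ at once. Inductively, $(j,i,k,\pm)$ has slack $D\pm\alpha_ku_{k-1}$ with a known $D$. Give it the displacement $-D\mp\alpha_k2^{1-k}$, and then lift it.

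Registers of one layer are not coupled to each other. So the impulse on this register is the negative part of $\pm\alpha_k(u_{k-1}-2^{1-k})$. The two impulses of a pair add up to $\alpha_ku_k$, and the next pair moves by $\pm\alpha_{k+1}u_k$, as required. All the impulses are $O(\omega^{-1})$, so the slacks outside layer $k$ stay near $1$.

Finally give the trimmer $(j,i)$ the displacement $\alpha_{i+2}2^{-i-1}$. Its true slack is then
\begin{equation}\label{trim}
1+\alpha_{i+2}\phi_{ji}+\tO(\omega^{-2}),\qquad\phi_{ji}=2^{-i-1}-u_{i+1}.
\end{equation}
For $k\le i$ we have $u_k\in[0,2^{1-k}]$, and $u_k$ has the same distance to $2^{1-i}\mathbf Z$ as $u_0$. Hence
$$
\phi_{ji}=\operatorname{dist}(y_j+2^{-i-1},2^{1-i}\mathbf Z)-2^{-i-1}.
$$
So $|\phi_{ji}|=\operatorname{dist}(y_j,2^{-i}\mathbf Z)$. In a good cycle, $\phi_{ji}<0$ exactly when the $i$-th binary digit $\beta_{ji}$ of $y_j$ is $1$. Since $d=O(\log K)$, we also have
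\begin{equation}\label{margin}
\alpha_{i+2}|\phi_{ji}|\ge K^{-C}\omega^{-1}
\end{equation}
with an absolute $C$. This dominates every error $\tO(\omega^{-2})$.

\emph{4. Cancelling the offset.} Let $t_0$ be the time at which step 3 ends, and $t_1=t_0+\omega^{-5}$. The cycle has four more pulses. The \emph{holding pulse} acts on $[t_0,t_1+7\tau]$, with force $-\omega^5$ on each trimmer and $1+4\delta_\ell$ on each coordinate of $X$. The other three act only on $X$, with forces
$$
-\tfrac K\tau Q_X\be\ \hbox{ on }t_1+[\tau,2\tau],\qquad
\tfrac12\eps s^0\ \hbox{ on }t_1+[3\tau,4\tau],\qquad
\eps q\ \hbox{ on }t_1+[5\tau,6\tau].
$$
During this step $|\mu_Z|=\tO(\omega^7)$. By \eqref{amp} the holding pulse has amplitude $1+\tO(\omega^{-2})$. While it acts and no register is at zero, each trimmer obeys
$$
s'=-\omega^5\bigl(1+\tO(\omega^{-2})\bigr)+\mu .
$$
By \eqref{trim} the impulse on the trimmers is $\tO(\omega^{-1})$, and by Lemma \ref{basic}(a) the impulse on $X$ is $\tO(1)$. So the registers move by $\tO(\omega^{-1})$ and never reach zero.

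Let the cycle be good. At any time in $[t_1,t_1+6.5\tau]$, the force on a trimmer has integral $-1+\tO(\omega^{-2})$ since the holding pulse began. By \eqref{trim} and \eqref{margin}, the trimmer is positive throughout this interval if $\beta_{ji}=0$. If $\beta_{ji}=1$ it is at zero throughout, with multiplier $\omega^5(1+\tO(\omega^{-2}))$. Apart from the last three pulses, the force on $j\in X$ is therefore
\begin{equation}\label{res}
r_j=\xi_j+1+4\delta_\ell-4\sum_{i\le d}\beta_{ji}2^{-i}+\tO(\omega^{-1}),\qquad|r_j|\le4\cdot2^{-d}+\tO(\omega^{-1})\le\eps/2 .
\end{equation}

\emph{5. Running the given system.} The first of the three pulses brings $s_X$ to zero, by Lemma \ref{basic}(c). After the ensuing pause, $|s_X|\le2\sqrt K\eps\tau$. During the second pulse the force on $X$ is positive, because $s^0\ge2K\be$. So $\mu_X=0$ during that pulse, and the slacks gained keep $\mu_X=0$ in the next pause. When the third pulse begins,
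\begin{equation}\label{start}
|s_X-\rho s^0|_\infty\le3\sqrt K\eps\tau\le K\rho\qquad\hbox{for some }\rho=(\tfrac12+o(1))\eps\tau .
\end{equation}

During the third pulse, the set $S$ of coordinates outside $X$ with zero slack is constant. It consists of the trimmers with digit $1$, the first timers of the two current pulses, and the second timers of the finished pulses. Eliminating $\mu_S$ gives $s_X'=q^*+Q^*\mu_X$, with the constant data
$$
Q^*=\tilde Q_{XX}-\tilde Q_{XS}\tilde Q_{SS}^{-1}\tilde Q_{SX},\qquad
q^*=\xi+\tilde Q_{XS}\mu^0,\qquad\mu^0=-\tilde Q_{SS}^{-1}\tilde q_S .
$$
The matrix $\hat Q_{SS}$ is the identity, except for the entries $-\omega^5/\Omega$ between the holding timer and the trimmers. Hence, up to factors $1+\tO(\omega^{-4})$, the vector $\mu^0$ equals $\Omega$ on the two current timers and $\omega^5$ on the trimmers. The computation \eqref{res} gives $|q^*-m\eps q|_\infty\le\eps/2$ for a constant $m=1+o(1)$.

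For the unperturbed matrix, the timer of the third pulse contributes exactly $-(\eps/\Omega)^2qq^T$ to $Q^*$. The rest of $S$ contributes $\tO(\omega^{-10})$. Since $\|\hat Q_{XS}\|=o(1)$, the perturbation changes $Q^*$ by at most $(1+o(1))\sigma/2$. By the choice of $Q_X$, we get $\|Q^*-Q\|\le\sigma$.

Measure time from the beginning of the third pulse. The function $\rho^{-1}s_X(\rho t/(m\eps))$ solves \eqref{S} with matrix $Q^*$ and force $q^*/(m\eps)$. It does so for $0\le t\le1$, because $\rho/(m\eps)=(\frac12+o(1))\tau$. With \eqref{start}, its data satisfy \eqref{tol}. It therefore changes velocity at least $T$ times.
\end{proof}

\section{The full construction}
Start with $n_0=\lfloor\sqrt K\rfloor$ coordinates and $(Q,q,s^0)=(\id,-\Omega\be,\frac12\Omega\be)$. This is an $(\omega^{-8},1)$-system. Apply Proposition \ref{step}
$$
H=\lfloor\log K/(6\log\log K)\rfloor
$$
times. This is allowed because $n_0(\log K)^{3H}\le K$, $2^{-H}\ge\omega^{-1}$ and $1/4+H/K\le0.29$. Add uncoupled coordinates with $q_i=0$ and $s_i^0=8\Omega$, which never reach zero before time $1$, until the size is $K$. We obtain an $(\omega^{-9},T)$-system $(Q,q,s^0)$ of size $K$, with
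$$
T\ge n_0^H\ge K^{\log K/(13\log\log K)}.
$$
In \eqref{proj} we have $|\bx'|^2=-\bc\cdot\bx'$, so the direction of a nonzero velocity determines it. Thus every change of velocity, except for a final stop, is a corner of the path.

\begin{proof}[Proof of Theorem \ref{flow}]
Take $K=N$, $\bc=-Q^{-1/2}q$, and the constraints
$$
-s^0\le Q^{1/2}\bx\le K\Omega\be .
$$
Change the entries, and the initial point $\bx_0=0$, by at most $\omega^{-11}$. The speed in \eqref{proj} is $O(\sqrt K\Omega)$, so the upper constraints stay inactive until time $1$. Let $\tilde\bB,\tilde\bb$ describe the perturbed lower constraints. Their slacks solve \eqref{S} with data $\tilde\bB\tilde\bB^T$, $\tilde\bB\tilde\bc$ and $\tilde\bb-\tilde\bB\bx_0$. These satisfy \eqref{tol} with $\sigma=\omega^{-9}$. By Lemma \ref{filippov}, the integral curve has at least $T-1$ corners.

Finally divide $\bb$ and $\bc$ by $K\Omega$, which rescales space, and divide each inequality by $2$. The entries now lie in $[-1,1]$, and the tolerance is still a fixed power of $1/N$.
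\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Take $K=\lfloor N^{1/(30p)}\rfloor$ and $\rho=1/(K\Omega)$. The matrix $\frac34Q-N\sigma^2\id$ has spectrum in $[1/4,1]$. Write it as $\bB_0\bB_0^T$, where $\bB_0$ is a $K\times N$ matrix. Let $\bc$ be the shortest solution of $\bB_0\bc=\rho q$, so that $|\bc|=o(1)$. The constraints are $\bB_0\bx\le\rho s^0/10$ and $\pm x_i\le1$.

With probability $1-o(1)$, we have $|\tilde\bc|\le1$, and the last $2N$ constraints have rows of norm at most $2$ and right-hand sides at least $1/2$. These constraints are then inactive until time $1/10$.

For the first $K$ constraints, $\tilde\bB\tilde\bB^T$, $\tilde\bB\tilde\bc$ and $\tilde\bb$ have means $\frac34Q$, $\rho q$ and $\rho s^0/10$. Each of their $O(K^2)$ entries has variance $O(1/N)$. By Chebyshev's inequality, all are within $N^{-2/5}\le\omega^{-12}$ of their means with probability $1-o(1)$. In particular $\tilde\bb>0$. The function $10\rho^{-1}s(t/10)$ then solves \eqref{S} with data $\frac43\tilde\bB\tilde\bB^T$, $\tilde\bB\tilde\bc/\rho$ and $10\tilde\bb/\rho$, which satisfy \eqref{tol} with tolerance $\omega^{-9}$ for the matrix. For $c_0$ small enough, $T-1\ge\Phi(N)$.
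\end{proof}

\section{The simplex method}
We now prove Theorem \ref{simplex}. Here the ratio test decides whether a weight fits, so Lemma \ref{greedy} can be used directly. Put
$$
K=N,\qquad\eps=K^{-10},\qquad L=\lfloor\log_5K\rfloor,\qquad H=\lfloor\log K/(6\log\log K)\rfloor,
$$
and let $d$ now be least with $\gamma^d\le\eps^2$, where $\gamma=0.99$.

\subsection{The program}
All variables are nonnegative. Each \emph{main} variable $v$ has a \emph{twin} $v^\circ$, a slack $\bar v$, and its own row
$$
v+v^\circ+\bar v+(\hbox{terms in other main variables})=b_v .
$$
We maximize $\sum v-3\sum v^\circ$, starting from the slack basis.

The set $V_h$ of main variables of level at most $h$ is defined inductively, for $h\le H$, starting from $V_0=\emptyset$. Level $h$ consists of the following variables.
\begin{itemize}
\item \emph{Counters} $u_1,\dots,u_L$ and $z=u_{L+1}$, with right-hand sides $1$. Put $U_i=V_{h-1}\cup\{u_1,\dots,u_i\}$ and $U=U_L$. Row $u_i$ contains $2\sum_{v\in U_{i-1}}v$.
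\item A \emph{brake} $a$, with $b_a=1$, whose row contains $5^{h+1}\sum_{v\in U}v$. Also a variable $g$, with $b_g=3$, whose row contains $2a$.
\item For each $v\in U$, variables $k_{v1},t_{v1},\dots,k_{vd},t_{vd},l_v$, said to be \emph{attached} to $v$. The right-hand sides of $k_{vi},t_{vi},l_v$ are $\gamma^i,3,1$. Row $t_{vi}$ contains $2k_{vi}$.
\end{itemize}
To each row $v\in U$ we also add the terms
$$
\kappa_v\sum_ik_{vi}-\theta_v\sum_it_{vi}-\lambda_vl_v .
$$
Here $\kappa_v=b_v/30$ and $\theta_v=\eps^3b_v$ do not depend on $h$. We take $\lambda_v=\eps b_v$ for $v\in V_{h-1}$, and $\lambda_{u_i}=\eps K5^i$. Observe that
$$
|V_H|\le(\log K)^{3H}\le\sqrt K,\qquad\eps^2/2\le b_v\le3,\qquad\lambda_v\le30\eps K^2\kappa_v,\qquad5^H=K^{o(1)}.
$$

We list all the variables, and give them weights, as follows.
\begin{enumerate}
\item First come the twins, in order of creation, with weight $K^6$.
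\item Next come the slacks $\bar a,\bar g,\bar t,\bar l,\bar z$ of all levels, with weight $K^3$.
\item Then come the brakes, from level $H$ down to level $1$. They are followed, for $h=1,\dots,H$, by these variables of level $h$: first $u_1,\bar u_1,\dots,u_L,\bar u_L$; then the attached variables, one $v$ after another, in the order written above; then $g,z$; then the slacks $\bar k$.
\end{enumerate}
In (3), each weight is $1+1/K$ times the next one, except that it is $3$ times the next one when that belongs to the first $\bar k$ of a level. These weights fit in $[1,K]$.

We analyse the rule that maximizes weight times reduced cost, and the rule that takes the first listed variable with positive reduced cost. The matrix, right-hand side and objective may all be perturbed by $K^{-C}$, for a large absolute $C$.

This suffices for Theorem \ref{simplex}. In the space of main variables and twins, each listed variable is the slack of one inequality, and its reduced cost is minus the multiplier of that inequality. Dividing each inequality by its weight turns the first rule into Dantzig's. The second rule is Bland's. A common scaling brings the data into $[-1,1]$. If the sign constraints are perturbed too, we take their slacks as new coordinates. Each of these operations changes the size of a perturbation by at most a polynomial factor.

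\subsection{The path}
A main variable $v$ is \emph{down} if $\bar v$ is the only basic one among $v,v^\circ,\bar v$, and \emph{up} if $v$ is the only one. The \emph{sign} of level $h$ is $+1$ or $-1$ according as an even or odd number of counters of higher levels are up.

A \emph{forward run} of level $h$ begins with sign $+1$ and all of $V_h$ down. It has five stages.
\begin{enumerate}
\item[F1.] The brake $a$ goes up.
\item[F2.] For each $v\in U$ in turn there are $d$ \emph{trials}, and then $l_v$ goes up.
\item[F3.] The variable $g$ goes up, and $a$ goes down.
\item[F4.] The set $U_{L+1}$ makes a forward tour.
\item[F5.] The variables $k$ of level $h$ that are up go down.
\end{enumerate}
Afterwards the variables of $V_h$ that are up are the $t,l,g,z$ of level $h$. A \emph{backward run} begins in this state with sign $-1$, and takes these variables down one at a time.

A tour of $U_0=V_{h-1}$ is a run of level $h-1$ in the same direction; it is empty if $h=1$. A forward tour of $U_i$ consists of a forward tour of $U_{i-1}$, the move of $u_i$ up, and a backward tour of $U_{i-1}$. A backward tour is the same, except that $u_i$ moves down.

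The trial of $k=k_{vi}$, $t=t_{vi}$ takes one of three courses. We write $x/x'$ for the pivot in which $x$ enters and $x'$ leaves.
$$
\begin{array}{ll}
\hbox{T1:}&k/\bar k,\quad t/\bar t;\\
\hbox{T2:}&k/\bar v,\quad t/\bar t,\quad v^\circ/k,\quad\bar v/v^\circ;\\
\hbox{T3:}&k/\bar v,\quad t/\bar k,\quad v^\circ/\bar t,\quad\bar v/v^\circ.
\end{array}
$$
At the end $t$ is up and $v$ is down. The variable $k$ is up after T1 and T3, and down after T2.

During a run of level $h$, every higher level is in stage F4. Such a level has sign $+1$, its variables $t,l,g$ are up, and its brake is down.

Stage F4 contains $2^L$ forward runs of level $h-1$, and more than $2^L$ moves of counters. So a forward run of level $H$ has at least $2^{LH}\ge\Phi(N)$ pivots. It remains to show that the simplex method makes such a run.

\subsection{The entering variables}
We first use the unperturbed data. Let $y_v$ be the multiplier of row $v$, so that $\bar v$ and $v^\circ$ have reduced costs $-y_v$ and $-3-y_v$.

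The row of a brake is tight only when all of its set $U$ is nonbasic. The counters that are up therefore have multipliers $1,-1,1,\dots$, read from the top. Together they replace the objective coefficient $1$ of a main variable by $(-1)^j$, where $j$ is the number of other counters that are up and whose rows contain it. The multipliers of $a$ and $g$ are $0$ or $\pm1$.

Consider a finished trial attached to a row $w$, at a level of sign $+1$. The columns of $t$, $k$ and $l$ give
\begin{equation}\label{mult}
y_t=1+\theta_wy_w,\qquad y_k=-1-(\kappa_w+2\theta_w)y_w,\qquad y_l=1+\lambda_wy_w,
\end{equation}
when the respective variable is up. If $k$ is down, the second expression is its reduced cost.

During T2 and T3, after the first, second and third pivot respectively,
\begin{equation}\label{yv}
y_v=\frac1{\kappa_v};\qquad y_v=-\frac1{\kappa_v+2\theta_v}\ \hbox{ in T2, }\ -\frac1{\theta_v}\ \hbox{ in T3};\qquad y_v=-3 .
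\end{equation}
At every basis of the path, the multiplier of a row attached to $w$ satisfies
\begin{equation}\label{contr}
|y|\le1+|y_w|/9,
\end{equation}
unless it is the row $v$ of \eqref{yv}. This follows from \eqref{mult}, from $y_k=1-\kappa_vy_v$ when $k$ is up and $\bar t$ is basic, and from $y\in\{0,-1\}$ in a backward run.

The same substitutions determine the multipliers for any objective with coefficients in $[-1,1]$. One treats in turn the rows with basic slack, the counters from the top, the variables $g$ and $a$, the row $v$ of \eqref{yv}, and the attached variables level by level. The sum $\Sigma$ of the multipliers of tight counter rows evolves by $\Sigma\mapsto-\Sigma+O(K)$. There is at most one division by a small number, which is at least $\theta_v\ge\eps^5/2$. The recursion for attached variables contracts as in \eqref{contr}. Hence every basis matrix on the path has an inverse of norm $K^{O(1)}$. Choosing $C$ large, we obtain:
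\begin{equation}\label{stab}
\hbox{\emph{at these bases, the perturbation changes tableau entries and reduced costs by at most $\eps^8$.}}
\end{equation}

\begin{lemma}\label{enter}
At each basis of the path other than the last, both rules choose an entering variable as described in Section 6.2.
\end{lemma}
\begin{proof}
Let the next pivot belong to level $h$.

Suppose first that we are after the second pivot of T2 or T3, so that $y_v\le-9$. By \eqref{contr}, all other multipliers have modulus at most $2|y_v|/9$, and only rows created after $v$ can have modulus above $2$. So $v^\circ$ is both the first twin with positive reduced cost and the twin with the largest one. That cost is at least $2|y_v|/3$. All reduced costs are at most $K|y_v|$, so the weight $K^6$ makes $v^\circ$ enter.

At every other basis, \eqref{mult}--\eqref{contr} show that all multipliers, except the one in \eqref{yv}, have modulus less than $5/2$. Here we use that $\kappa_v$ is the same at all levels. So nonbasic twins have reduced cost below $-1/2$. By \eqref{mult}, the same holds for $\bar t$, for $\bar l$, and for $k$ when it is down, in finished trials of sign $+1$.

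At the levels above $h$, the only candidates are therefore counters and slacks $\bar u_i$ with $i\le L$, of reduced cost $1$, and slacks $\bar k$, of reduced cost below $5/2$. They come late in the list. Because of the factor $3$, they lose to every candidate of level at most $h$ with reduced cost at least $1$. In the same way, the slacks $\bar k$ of level $h$ lose to such candidates listed before their group. We now go through the stages.

Before F1, all main variables of $V_h$ have reduced cost $1$, and $a$ is listed first among them.

During F2 and until $g$ enters, $y_a=1$. The coefficients of $U$ in the rows of $U$ are at most $5^h$, and a negative coefficient in row $v$ is $o(\kappa_v)$. So every variable of $U$ has reduced cost at most $2-5^{h+1}+3\cdot5^h<-1$. If $y_v\ne-3$, the attached variables that have not yet entered, as well as $g$ and $z$, have reduced cost at most $1+30\eps K^2$. The first of them has reduced cost at least $1$, and it enters. If $y_v=-3$, they have reduced cost at most $4/3$. Then $\bar v$, which precedes them and has reduced cost $3$, enters.

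Once $g$ is up, $\bar a$ has reduced cost $1$ and weight $K^3$. Its competitors have reduced cost and weight at most $K$. So $\bar a$ enters. The same argument applies to $\bar t,\bar l,\bar g,\bar z$ in a backward run.

At the end of any run of level $h-1$, the nonbasic variables of levels below $h$ have reduced cost at most $-1$. Let $i$ be least such that the current tour of $U_i$ is unfinished. By induction on $i$, the pending move of $u_i$ has reduced cost $1$, and the moves of $u_1,\dots,u_{i-1}$ have reduced cost $-1$. So F4 proceeds as described. When it ends, the only candidates of level at most $h$ are the slacks $\bar k$ of level $h$, with reduced cost $1$. This gives F5.

Apart from the order of the moves in F5 and in a backward run, which is irrelevant, all these comparisons have margins much larger than $\eps^8$. By \eqref{stab} they persist under the perturbation.
\end{proof}

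\subsection{The leaving variables}
For $v\in V_h$, the \emph{$h$-load} of row $v$ is its unperturbed left-hand side, evaluated at the current point, with the variables of levels above $h$ omitted. When all of $V_h$ is down, it equals $\bar v$. Put $\eta_h=1/10-h/K$.

\begin{lemma}\label{leave}
Let $\rho>0$, and let a run of level $h$ begin with the $h$-load of each row $v\in V_h$ in $\rho b_v[1-\eta_h,1+\eta_h]$. Disregard the sign constraints on basic variables of higher levels. Then the leaving variables are those of Section 6.2, the main variables of $V_h$ stay below $4\rho$, and the step lengths add up to at most $K\rho$.
\end{lemma}

Here the length of a step is the final value of the entering variable.

\begin{proof}
We use induction on $h$. Along the unperturbed edges of the run, the attached variables of higher levels are constant, as one sees from the top level downwards. So the $h$-loads are constant along these edges. By \eqref{stab}, as long as the total step length is at most $K\rho$, any variable or load that is constant along the unperturbed edges drifts by at most $\eps^7\rho$. This is negligible compared with $\rho b_v$, $\rho\lambda_v$ and $\rho\kappa_v\gamma^d$.

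Consider F1, F3, F5 and a backward run. In each of these pivots one variable goes up or down. Every other basic variable of level at most $h$ stays above a fixed fraction of $\rho b_v$ or $\rho\lambda_v$, where $v$ is its row. For the rows $g$ and $t$ we use $3\cdot0.9>2\cdot1.1$. For the rows of $U$ in F3 and F5 we use \eqref{cal} below. So these pivots are as described.

In a trial attached to $v$, the only basic variables that can be near zero are among $\bar v,v^\circ,k,\bar k,t,\bar t$. Their unperturbed rates of change are read from
$$
k+\bar k=\hbox{const},\qquad t+\bar t+2k=\hbox{const},\qquad\kappa_vk-\theta_vt+v^\circ+\bar v=\hbox{const}.
$$
The nonzero rates have modulus at least $\eps^5/2$, so by \eqref{stab} they keep their signs. Also $k+\bar k\ge0.8\rho\gamma^i$ and $t+\bar t\ge0.4\rho$. These two bounds keep away from zero each of the six variables that is basic and has rate zero.

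When $k$ enters, either $\bar k$ or $\bar v$ leaves. In the first case, the entry of $t$ increases $\bar v$, and $\bar t$ leaves. This is T1. In the second case, the entry of $t$ increases $k$, and either $\bar t$ or $\bar k$ leaves. If $\bar t$ leaves, the entry of $v^\circ$ decreases only $k$. If $\bar k$ leaves, it decreases only $\bar t$. Finally, the entry of $\bar v$ decreases only $v^\circ$. These are T2 and T3. The argument covers ties and steps of length zero.

Let $r_i$ be the value of $\bar v/(\rho\kappa_v)$ after trial $i$. Then $r_0\le34$. The term $\theta_vt$ contributes at most $120\eps^3=o(\gamma^d)$ to $r_i$. After T1 or T3 we have $k\ge0.8\rho\gamma^i$, so $r_i\le r_{i-1}-\gamma^i/2$. In T2 the first pivot shows that $r_{i-1}\le1.2\gamma^i$, so $r_i\le2\gamma^i$. By Lemma \ref{greedy}, after the last trial
$$
0\le\bar v\le40\rho\kappa_v\gamma^d\le2\eps^2\rho b_v .
$$
Now $l_v$ enters. It increases $\bar v$, so $\bar l_v$ leaves, and
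\begin{equation}\label{cal}
\bar v\in\rho\lambda_v\,[1-\eta_h-O(\eps),\,1+\eta_h+O(\eps)].
\end{equation}

For $v\in U$, let $\beta_v$ be the left-hand side of row $v$ restricted to $U$ and its twins and slacks. From this moment until the end of F4 it changes only by drift, so it remains in an interval of the form \eqref{cal}. For $v\in V_{h-1}$ it is the $(h-1)$-load, and $\rho\lambda_v=\eps\rho b_v$. Since $\eta_{h-1}=\eta_h+1/K$, the induction hypothesis applies to every run of level $h-1$ in F4, with $\eps\rho$ in place of $\rho$.

We must check the sign constraints of level $h$, which those runs disregard. Put $S_i=\sum_{v\in U_i}v$. Then $S_0\le K\eps\rho$, and inductively $S_i\le\beta_{u_i}\le1.1\cdot5^iK\eps\rho$ for $i\le L$. Thus
$$
u_i+\bar u_i=\beta_{u_i}-2S_{i-1}\ge(4.5-2.2)\,5^{i-1}K\eps\rho>0 .
$$
Moreover $5^{h+1}S_L=o(\rho)$, so $\bar a$ and $z+\bar z$ stay positive. The other basic variables of level $h$ only drift. When a counter moves, the basic variables of lower levels only drift too, and each is at least $\eps\rho b_v/2$, where $v$ is its row. So F4 is as described.

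Outside F4 there are at most $4\sqrt K$ pivots, each of length at most $4\rho$. The lengths in F4 add up to at most $2\rho+2^{L+1}(2K^2+K)\eps\rho$. The total is less than $K\rho/2$, which justifies the bound on the drift.
\end{proof}

At the slack basis of the perturbed program, the hypothesis of Lemma \ref{leave} holds with $h=H$ and $\rho=1$. In particular this basis is feasible. There are no higher levels to disregard. By Lemmas \ref{enter} and \ref{leave}, the simplex method makes a forward run of level $H$. This proves Theorem \ref{simplex}.\qed

\begin{thebibliography}{99}
\bibitem{BBHK} E. Bach, A. E. Black, S. Huiberts, S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, arXiv:2510.21613.
\bibitem{BH} E. Bach, S. Huiberts, Optimal smoothed analysis of the simplex method, arXiv:2504.04197.
\bibitem{Bre} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
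\bibitem{CM} S. Y. Chang, K. G. Murty, The steepest descent gravitational method for linear programming, Discrete Appl. Math. 25 (1989), 211--239.
\bibitem{DH} D. Dadush, S. Huiberts, A friendly smoothed analysis of the simplex method, arXiv:1711.05667.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{HLZ} S. Huiberts, Y. T. Lee, X. Zhang, Upper and lower bounds on the smoothed complexity of the simplex method, arXiv:2211.11860.
\bibitem{KK} N. Karmarkar, R. M. Karp, The differencing method of set partitioning, technical report, University of California, Berkeley, 1982.
\bibitem{KM} V. Klee, G. J. Minty, How good is the simplex algorithm?, in \emph{Inequalities III}, Academic Press, 1972, 159--175.
\bibitem{MS} L. Michel, A. Scott, Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut, arXiv:2310.19594.
\bibitem{MPZ} T. L. Morin, N. Prabhu, Z. Zhang, Complexity of the gravitational method for linear programming, J. Optim. Theory Appl. 108 (2001), 633--658.
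\bibitem{Ped} P. Pedregal, A dynamical-system perspective on mathematical programming, arXiv preprint, 2014.
\bibitem{ST} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004), 385--463.
\bibitem{Tel} M. Telgarsky, Benefits of depth in neural networks, Conference on Learning Theory, 2016.
\end{thebibliography}

\end{document}
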